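\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Direct Proof of Noise Tolerance for Variation-Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss function can resist noisy labels if its slope does not vary too much.
\citet{VBL} made this precise through the \emph{variation ratio}, from which
they derived the asymmetric condition and two excess risk bounds. Earlier
proofs of the asymmetric condition transfer probability between classes, one
pair at a time. In this work, we compare an arbitrary prediction directly with
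the one-hot vector. A one-line inequality then yields the asymmetric condition,
both for concave losses and for losses with a small variation ratio. The same
inequality gives a short proof of the excess risk bound under
instance-dependent noise, and lowers its factor from $c/a+1$ to $c/a-1$. Its
equality case identifies the one degenerate situation, at the exact threshold,
in which the one-hot minimizer is not unique and the original statement needs a
qualification.
\end{abstract}

\section{Introduction}

Large annotated datasets usually contain wrong labels, and deep networks have
enough capacity to memorize them. One remedy is to choose a loss whose risk
minimizer is unaffected by the noise. Two conditions are widely used to certify
this: the symmetric condition \citep{Ghosh} and the more permissive asymmetric
condition \citep{ALF}.

\citet{VBL} connected both conditions to the variation ratio $v(L)$, the
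largest absolute slope of the loss divided by the smallest. Their main result,
Theorem~3 of their paper, states that a loss is asymmetric if it is concave, or
if $v(L)$ is at most the ratio of the two largest label weights. Their
Theorems~1 and~2 bound the excess risk in terms of $v(L)-1$. The proof of the
main result imports a merging criterion from \citet{ALF}, which carries out the
passage from two classes to $K$ classes. \citet{HuMa} later obtained the
variation ratio case within a larger family of losses, again through a lemma on
transfers between two classes.

We show that no such reduction is needed. Relative to the one-hot vector, a
prediction pays a cost on the dominant label and collects a gain on the others.
The probability lost by the dominant label equals the total probability of the
others, so the cost and the gain can be compared for all classes at once. Our
contributions are the following:
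\begin{itemize}
\item We prove both cases of the main theorem directly, with an explicit lower
bound on the weighted risk. The only tools are the definition of concavity and
the mean value theorem.
\item We derive the excess risk bound for asymmetric and instance-dependent
noise from the same inequality, with a smaller constant.
\item We settle the equality case. Under the original hypotheses the one-hot
vector is always a minimizer. It is the only one except in an explicitly
described boundary case, where uniqueness is false.
\end{itemize}

\section{Preliminary}

\paragraph{Supervised Classification.}
Let $(\bx,y)$ be a random example with label $y\in[K]=\{1,\dots,K\}$, where
$K\ge2$. A classifier $f\in\mathcal F$ takes values in the simplex
$\mathcal U=\{\bu\in[0,1]^K:\sum_k u_k=1\}$, whose vertices are the one-hot
vectors $\be_k$. We work in the setting of \citet{VBL}. The loss is
$L(\bu,k)=\ell(u_k)$, where $\ell:[0,1]\to\mathbb R$ is continuous,
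nonincreasing, differentiable on $(0,1)$, and minimized only at $1$. The clean
risk is $\cR_L(f)=\E\,L(f(\bx),y)$, and $f^*$ denotes a minimizer of it over
$\mathcal F$.

\paragraph{Learning with Noisy Labels.}
Given $(\bx,y)$, the label $k$ is observed with probability $\eta_{\bx,k}$, and
$\eta_\bx=1-\eta_{\bx,y}$ is the noise rate. The noise is \emph{symmetric} if
$\eta_{\bx,k}=\eta/(K-1)$ for all $k\ne y$, with $\eta$ constant. It is
\emph{asymmetric} if the probabilities depend on the example only through $y$,
and \emph{instance-dependent} in general. The noisy risk is
\[
  \cR_L^\eta(f)=\E\sum_{k=1}^K\eta_{\bx,k}\,L(f(\bx),k),
\]
and $f_\eta^*$ denotes any minimizer of it over $\mathcal F$. The loss is
\emph{noise-tolerant} if $\cR_L(f_\eta^*)=\cR_L(f^*)$. We call the problem
\emph{realizable} if $\cR_L(f^*)$ equals the least possible value $\ell(1)$,
that is, if $f^*(\bx)=\be_y$ almost surely.

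\section{Comparison with the One-Hot Vector}

This section states the basic inequality and its consequences.
Theorems~\ref{thm:sym}--\ref{thm:main} carry the same numbers as their
counterparts in \citet{VBL}. The Appendix proves every statement without
appeal to earlier work.

\subsection{Definitions}

\begin{Definition}[Variation Ratio; \citealp{VBL}]
Let $m=\inf_{0<z<1}|\ell'(z)|$ and $M=\sup_{0<z<1}|\ell'(z)|$. The variation
ratio of $L$ is $v(L)=M/m\in[1,\infty]$.
\end{Definition}

Consider weights $w_1,\dots,w_K\ge0$ with a strictly largest entry $w_t$. We
write the second largest weight and the weighted risk as
\[
  s=\max_{k\ne t}w_k,\qquad W(\bu)=\sum_{k=1}^K w_kL(\bu,k).
\]
For label noise, $w_k=\eta_{\bx,k}$ and $t=y$.

\begin{Definition}[Cost and Gain]
The cost and the gain of $\bu\in\mathcal U$ relative to $\be_t$ are
\[
  D=\ell(u_t)-\ell(1)\ge0,\qquad
  G=\sum_{k\ne t}\bigl(\ell(0)-\ell(u_k)\bigr)\ge0.
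\]
\end{Definition}

\begin{Lemma}\label{lem}
Every $\bu\in\mathcal U$ satisfies $W(\bu)-W(\be_t)\ge w_tD-sG$.
\end{Lemma}

The hypotheses of \citet{VBL} turn out to be three ways of bounding the gain by
the cost. Relaxed symmetry gives $G\le D+v(L)-1$, concavity gives $G\le D$, and
a finite variation ratio gives $G\le v(L)D$.

\subsection{Symmetric Condition}

\citet{Ghosh} call a loss symmetric if $S(\bu)=\sum_kL(\bu,k)$ is constant. The
excess risk bounds assume an approximate form of this property.

\begin{Definition}[Relaxed Symmetric Condition]
For $0\le\delta<\infty$, the loss is $\delta$-symmetric if
$|S(\bu)-S(\bu')|\le\delta$ for all $\bu,\bu'\in\mathcal U$.
\end{Definition}

The hypothesis in \citet{VBL} is the case $\delta=v(L)-1$. As they observe, it
holds whenever $v(L)<\infty$ and the loss is scaled so that $m=1$. Indeed,
summing $mu_k\le\ell(0)-\ell(u_k)\le Mu_k$ over $k$ places $K\ell(0)-S(\bu)$ in
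$[m,M]$.

\begin{Theorem}[Excess Risk under Symmetric Noise]\label{thm:sym}
If $L$ is $\delta$-symmetric and the noise is symmetric with $\eta<1-1/K$, then
\[
  \cR_L(f_\eta^*)-\cR_L(f^*)\le\frac{\eta}{(1-\eta)K-1}\,\delta .
\]
\end{Theorem}

We include Theorem~\ref{thm:sym} for completeness, with its standard proof. The
simplification begins with general noise.

\begin{Theorem}[Excess Risk under Asymmetric and Instance-Dependent
Noise]\label{thm:idn}
Let $L$ be $\delta$-symmetric and let the problem be realizable. Put
$c=\E(1-\eta_\bx)$, and suppose that
$a=\inf_{(\bx,y),\,k\ne y}(1-\eta_\bx-\eta_{\bx,k})$ is positive. Then
\[
  \cR_L(f_\eta^*)-\cR_L(f^*)\le\Bigl(\frac ca-1\Bigr)\delta .
\]
\end{Theorem}

With $\delta=v(L)-1$, this implies the bound $(1+c/a)(v(L)-1)$ of \citet{VBL}.
The new bound vanishes when there is no noise, and it coincides with that of
Theorem~\ref{thm:sym} when the noise is symmetric.

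\subsection{Asymmetric Condition}

\begin{Definition}[Asymmetric Condition; \citealp{ALF}]
The loss is asymmetric on the weights $w_1,\dots,w_K$ if
$\arg\min_{\bu\in\mathcal U}W(\bu)=\{\be_t\}$.
\end{Definition}

If $s=0$, then $W=w_tL(\cdot,t)$ and every loss is asymmetric. The main theorem
covers the remaining weights.

\begin{Theorem}\label{thm:main}
Let $w_t>s>0$.
\begin{enumerate}
\item[(1)] If $\ell$ is concave, in particular if $\ell''\le0$, then for all
$\bu\in\mathcal U$,
\[
  W(\bu)-W(\be_t)\ge(w_t-s)\bigl(\ell(0)-\ell(1)\bigr)(1-u_t),
\]
and $L$ is asymmetric.
\item[(2)] If $v(L)\le w_t/w_k$ for all $k\ne t$, that is, $v(L)\le w_t/s$,
then for all $\bu\in\mathcal U$,
\[
  W(\bu)-W(\be_t)\ge(w_tm-sM)(1-u_t)\ge0 .
\]
Thus $\be_t$ minimizes $W$. It is the only minimizer, so that $L$ is
asymmetric, except precisely when, for some $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:tie}
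  v(L)=\frac{w_t}{s},\qquad
  \ell'=-M\ \text{on }(0,\varepsilon),\qquad
  \ell'=-m\ \text{on }(1-\varepsilon,1).
\end{equation}
\end{enumerate}
\end{Theorem}

The exception \eqref{eq:tie} is absent from the statement in \citet{VBL}, but
the example below shows that it occurs. It requires $\ell$ to be affine near
both endpoints. It therefore does not affect their losses VCE, VEL and VSL,
which are strictly convex.

Noise tolerance follows as in \citet{ALF}. Suppose that the problem is
realizable and that, almost surely, $L$ is asymmetric on the weights
$\eta_{\bx,k}$ with $t=y$. Then $W(f_\eta^*(\bx))-W(\be_y)$ is nonnegative and
has expectation $\cR_L^\eta(f_\eta^*)-\cR_L^\eta(f^*)\le0$. Hence it vanishes
almost surely, and so $f_\eta^*(\bx)=\be_y$ almost surely.

\subsection{More Analyses}

\paragraph{Comparison with Earlier Proofs.}
The earlier route to Theorem~\ref{thm:main} has two stages. One first shows
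that moving probability from any class to class $t$ never increases $W$,
wherever in the simplex the move starts. One then chains such moves to reach
$\be_t$. Our proof evaluates $W$ only at $\bu$ and at $\be_t$, so it needs
neither the transfer lemma nor the iteration. The earlier route to
Theorem~\ref{thm:idn} bounds a weighted sum of wrong-label losses, removes the
weights, and invokes relaxed symmetry a second time to return to the true
label. Lemma~\ref{lem} keeps the true-label loss throughout, so relaxed
symmetry is used once.

\paragraph{The Threshold Case.}
Fix $0<b<1/2$, and take a smooth convex $\ell$ with $\ell'=-4$ on $[0,b]$ and
$\ell'=-2$ on $[1-b,1]$. Let $K=2$ and $(w_1,w_2)=(2/3,1/3)$. Then
$v(L)=2=w_1/w_2$, while
\[
  W\bigl((1-b,b)\bigr)-W(\be_1)=\tfrac23\cdot2b-\tfrac13\cdot4b=0 .
\]
So $\be_1$ is not the only minimizer. The criterion quoted by \citet{VBL}
requires every nontrivial merge to decrease $W$ strictly, and their proof
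verifies only the weak inequality.

\paragraph{Sharpness of the Excess Risk Bound.}
In the same example, $\ell(z)+\ell(1-z)$ is $2$-Lipschitz and symmetric about
$1/2$. Thus $L$ is $\delta$-symmetric with $\delta=1=v(L)-1$. Take a single
instance with label $1$ and noise rate $1/3$, and allow all predictions. Then
$c=2/3$ and $a=1/3$, so Theorem~\ref{thm:idn} gives the bound $1$, compared
with the earlier bound $3$. The noisy minimizer $(1-b,b)$ has excess risk $2b$,
which tends to $1$ as $b\to1/2$. Hence the bound cannot be multiplied by any
universal constant below $1$.

\paragraph{The Realizability Assumption.}
In their Theorem~2, \citet{VBL} assume that $\cR_L(f^*)$ ``is minimum'', and
their proof uses this in the pointwise sense that we call realizability.
Minimality within $\mathcal F$ would not suffice. Take $K=2$, $\ell(z)=1-z$,
constant classifiers and $\Pr(y=1)=0.6$. Flip label $1$ with probability $0.4$,
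and never flip label $2$. Then $f^*=\be_1$ and $f_\eta^*=\be_2$, so the excess
risk is $0.2$ although $v(L)-1=0$.

\section{Conclusion}

The robustness of variation-bounded losses follows from one comparison between
the cost on the dominant label and the total gain on the other labels. This
comparison replaces the pairwise reduction in the proof of the asymmetric
condition, and it shows exactly when the minimizer is unique. It also shortens
the proof of the excess risk bound for general noise and improves its constant.

\appendix
\section*{Appendix}

\section{Related Work}

\citet{Ghosh} proved noise tolerance for symmetric multiclass losses by
rewriting the noisy risk in terms of the sum $S$. Our proof of
Theorem~\ref{thm:sym} is their argument, in the form used by \citet{VBL}.
Approximate versions were developed for LogitClip \citep{LC} and for
$\epsilon$-Softmax \citep{Eps}, and the latter already has a bound with the
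factor $1+c/a$.

\citet{ALF} introduced the asymmetric condition, the merging criterion, and a
sufficient condition involving the two largest weights and an asymmetry ratio
defined by pairwise transfers. \citet{JAL} applied the merging approach to
passive losses. \citet{HuMa} treat target-separated losses by relating pairwise
transfers to a derivative inequality (their Lemma~4.1). With separation
coefficient zero, the hypothesis of their Theorem~4.2 becomes condition~(2) of
Theorem~\ref{thm:main}. They assume throughout that risk minimizers are unique.

The ingredients of our proof also have precedents. \citet{ALF} use the quotient
$D/G$, for predictions supported on two classes, to obtain a \emph{necessary}
condition for asymmetry. The estimate $\ell(0)-\ell(z)\le Mz$ appears in the
proof of relaxed symmetry in \citet{VBL}. The chord estimate is the textbook
reason why a concave function on a simplex is minimized at a vertex. What we
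add is the use of these endpoint comparisons on all classes at once, to prove
sufficiency and the excess risk bound.

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem}}]
Since $\ell(0)-\ell(u_k)\ge0$ and $w_k\le s$ for $k\ne t$,
\[
  W(\bu)-W(\be_t)
  =w_tD-\sum_{k\ne t}w_k\bigl(\ell(0)-\ell(u_k)\bigr)
  \ge w_tD-sG. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sym}}]
Every wrong label has weight $s=\eta/(K-1)$. Hence
$W(\bu)=aL(\bu,y)+sS(\bu)$, where $a=1-\eta-s=\frac{(1-\eta)K-1}{K-1}>0$.
Therefore
\[
  0\ge\cR_L^\eta(f_\eta^*)-\cR_L^\eta(f^*)
  \ge a\bigl(\cR_L(f_\eta^*)-\cR_L(f^*)\bigr)-s\delta ,
\]
and $s/a$ is the stated factor.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:idn}}]
Take $w_k=\eta_{\bx,k}$, $t=y$ and $\bu=f_\eta^*(\bx)$. We have
$0\le s\le w_y-a$ and $0\le G=D+S(\be_y)-S(\bu)\le D+\delta$. By
Lemma~\ref{lem},
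\[
  W(\bu)-W(\be_y)\ge w_yD-(w_y-a)(D+\delta)=aD-(w_y-a)\delta .
\]
Now take expectations. Since $f^*(\bx)=\be_y$ almost surely and $\E\,w_y=c$,
\[
  0\ge\cR_L^\eta(f_\eta^*)-\cR_L^\eta(f^*)
  \ge a\bigl(\cR_L(f_\eta^*)-\cR_L(f^*)\bigr)-(c-a)\delta . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\bu\ne\be_t$, and put $r=1-u_t=\sum_{k\ne t}u_k>0$.

(1) Let $h=\ell(0)-\ell(1)>0$. A concave function lies above its chord, so
$\ell(z)\ge\ell(0)-hz=\ell(1)+h(1-z)$. Thus $D\ge hr$ and $G\le hr$, and
Lemma~\ref{lem} gives
\[
  W(\bu)-W(\be_t)\ge(w_t-s)hr>0 .
\]

(2) By the mean value theorem, $D\ge mr$ and $G\le\sum_{k\ne t}Mu_k=Mr$. Since
$M/m\le w_t/s$, Lemma~\ref{lem} gives
\[
  W(\bu)-W(\be_t)\ge(w_tm-sM)r\ge0 .
\]

\emph{Equality in (2).}
If $W(\bu)=W(\be_t)$, then $w_tm=sM$, $D=mr$, and $\ell(0)-\ell(u_k)=Mu_k$ for
every $k\ne t$. Choose $k\ne t$ with $u_k>0$. The monotone functions
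$\ell(z)+mz$ on $[u_t,1]$ and $\ell(z)+Mz$ on $[0,u_k]$ each take equal values
at the two ends of their interval. They are therefore constant, which gives
\eqref{eq:tie}. Conversely, assume \eqref{eq:tie} and choose $j$ with $w_j=s$.
Then $\bu=(1-\varepsilon)\be_t+\varepsilon\be_j$ satisfies
$W(\bu)-W(\be_t)=(w_tm-sM)\varepsilon=0$.
\end{proof}

\end{document}
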